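\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Learning on the Clock:\\ A Sample-Complexity Dichotomy for Timed Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Timed reward machines (TRMs) specify deadlines and waiting times for reinforcement learning agents. Their existing guarantees assume that every action takes the same known time. In this paper, each action takes a random time drawn from an arbitrary unknown distribution, and the agent chooses real-valued delays. No finite abstraction fixed in advance is then adequate, and value functions can be discontinuous. We prove that Q-learning with counterfactual imagining nevertheless finds an $\varepsilon$-optimal policy from $\tO(|S||A|\,\Theta^9/\varepsilon^2)$ samples, where $\Theta$ is the effective horizon. The bound holds for every discount factor and does not depend on the number of clocks, the number of locations or the magnitude of the constants. We also prove that clock guards are exactly the linear guards for which a polynomial bound holds. Allowing any linear guard that is not a multiple of $x$ or $x-y$, or allowing one stopwatch, raises the sample complexity to $2^{\Omega(\Theta/\log\Theta)}$, even with two states and two actions.
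\end{abstract}

\section{Introduction}

Reward machines~\cite{icarte} give a reinforcement learning (RL) agent a history-dependent task in the form of an automaton. Since the agent knows the automaton, it can replay each observed transition in automaton states that it did not visit. Roy, Majumdar, Raha, Parker and Kwiatkowska~\cite{roy} added the clocks of timed automata~\cite{ad} to this model and obtained timed reward machines (TRMs). Their agent chooses a delay before each action. It learns on a finite corner-point abstraction of the clocks, and it replays transitions at other clock values and delays, a heuristic they call \emph{counterfactual imagining} (CI). They show near-optimality for some discount factor, and their experiments indicate that CI speeds up learning.

Their abstraction relies on all actions having the same known duration. In applications, durations are random, and how long an action takes is a large part of what must be learned. The first open direction in~\cite{roy} is accordingly the extension to continuous-time Markov models. This changes the nature of the problem.

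\begin{example}\label{ex:taxi}
A taxi may wait before starting a ride, and it is paid if it arrives while $10\le x\le 11$. If the ride time is uniform on $[1.5,2.5]$, the delay $8.5$ always succeeds, whereas delays close to integers succeed at most about half of the time. If the guard is $x=10$ and the ride takes an unknown constant time $\tau$, only the delay $10-\tau$ succeeds. So every grid of delays fixed in advance fails for some $\tau$.
\end{example}

The learner thus faces a continuous action space, one continuous state variable per clock, and discontinuous value functions. Moreover, an arbitrary law on $\R$ cannot be estimated in total variation. We ask whether timed tasks can still be learned from polynomially many samples, and which timing constraints allow this. We answer both questions.

\begin{itemize}
\item \emph{Clock guards can be learned} (Section~\ref{sec:upper}). Q-learning with CI over all clock values and delays has polynomial sample complexity, with no regularity assumption on the durations (Theorems~\ref{thm:finite} and~\ref{thm:trm}). This holds with a simulator and in episodic interaction. Over a finite horizon, it also covers nondeterministic and alternating timed automata and metric temporal logic.
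\item \emph{No other linear guard can} (Section~\ref{sec:lower}). Guards such as $x+y\bowtie c$ or $x-2y\bowtie c$, or a single stopwatch, force a number of samples that is nearly exponential in the horizon (Theorem~\ref{thm:lower}).
\end{itemize}

The upper bound rests on an approximate version of the region abstraction (Lemma~\ref{lem:regions}). Exact dynamic programming can square the number of relevant clock constants at every step. We show that, up to a small error in value, only constants built from polynomially many observed durations matter. The lower bound shows that this fails as soon as the machine can add. Two delays can then store an exponentially long table, which the machine can query.

\subsection{Related Work}

Section~\ref{sec:discussion} compares techniques in more detail.

\paragraph{RL with Timed Specifications.}
The closest work is~\cite{roy}, from which we take the model and the idea of CI. Other work treats metric temporal logic~\cite{xu}, duration calculus~\cite{dole}, signal temporal logic over semi-Markov processes~\cite{bozkurt}, and clock-free reward machines in continuous time~\cite{falah}. RL is also used to optimize stochastic priced timed games~\cite{david}. We know of no distribution-free polynomial sample bound in this literature for objectives with several clocks.

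\paragraph{Sample Complexity with Unknown Noise.}
Finite-sample guarantees are known for exponential durations with untimed objectives~\cite{agarwal}, for scheduling with discrete durations~\cite{busatto}, and for exogenous noise over a finite alphabet~\cite{wan}. For continuous noise, the known approaches use Lipschitz-type conditions~\cite{sinclair,park} or monotonicity~\cite{guo}. Guards provide neither.

\paragraph{Extensions of Timed Automata.}
Reachability becomes undecidable with one stopwatch~\cite{hkpv} or with additive guards~\cite{berard}. Those proofs use runs of unbounded length. Our lower bound concerns short runs and holds for learners with unlimited computing power.

\section{Preliminaries and Background}

\subsection{Semi-Markov Environments}

An \emph{environment} has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, and Borel probability measures $P(\cdot\mid s,a)$ on $S\times\R_{\ge0}$. Let $t_0=0$. At step $i$ the agent chooses an action $a_i$ and a start time $b_i\ge t_{i-1}$, so that its delay is $b_i-t_{i-1}$. An outcome $(s_i,\tau_i)$ is drawn from $P(\cdot\mid s_{i-1},a_i)$, and the action ends at time $t_i=b_i+\tau_i$.

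A \emph{history} of length $h$ is a pair $\zeta=(\sigma,w)$, with \emph{skeleton} $\sigma=s_0a_1s_1\cdots a_hs_h$ and \emph{stamps} $w=(t_0,b_1,t_1,\dots,b_h,t_h)$. We write $\zeta\cdot(a,b,t,s')$ for its extension by one step. A \emph{policy} is a Borel map from histories to distributions over actions and admissible start times. It is \emph{$\varepsilon$-optimal} if its expected return is within $\varepsilon$ of the supremum over all policies.

\subsection{Two Tools from Learning Theory}

The first tool combines symmetrization, Dudley's entropy integral and the bounded differences inequality~\cite[Theorems 4.10 and 5.22]{wainwright}.

\begin{fact}\label{fact:dudley}
Let $\mathcal F$ be a Borel-parametrized family of $[0,1]$-valued functions. Suppose that its restriction to any $n$ points has a sup-norm cover of radius $\nu$ and size at most $\mathcal N(\nu)$, for all $\nu\in(0,1]$. Then, with probability at least $1-\delta$ over $n$ independent samples from any distribution, the empirical and true means of all members of $\mathcal F$ differ by
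\[
O\Big(n^{-1/2}\Big(\int_0^1\sqrt{\ln (2\mathcal N(\nu))}\,d\nu+\sqrt{\ln(1/\delta)}\Big)\Big).
\]
\end{fact}

The second tool is reward-free exploration~\cite[Section 3.1]{jin}. We use it only for episodic learning.

\begin{fact}\label{fact:explore}
In a finite MDP with horizon $H$, let $p_j(s)$ be the largest probability, over all policies, of being in $s$ before step $j$. For any $p_*>0$, one can use $\tO(|S|^3|A|H^5/p_*)$ episodes to find, with probability at least $1-\delta$, a mixture of policies with the following property. Whenever $p_j(s)\ge p_*$, it plays each pair $(s,a)$ at step $j$ with probability at least $p_j(s)/(2|S||A|H)$.
\end{fact}

Throughout, $\tO$ hides powers of logarithms of the parameters. These include $1/\delta$ and the number of distinct guard constants.

\section{Problem Formulation}

\subsection{Timed Reward Machines}

A TRM is a deterministic automaton with finitely many locations and clocks. Clocks start at $0$ and grow at unit rate. A transition carries a label, a set of clocks to reset, and a guard. A guard is a conjunction of constraints $x\bowtie c$ and $x-y\bowtie c$, where $c\in\R$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

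At time $t_i$ the machine reads a known label of $(s_{i-1},a_i,s_i)$ and takes the enabled transition. This transition and the triple determine a reward $r_i\in[-1,1]$. The source location and $s_{i-1}$ determine a rate $\rho_i\in[-1,1]$. Rewards stop once the machine reaches a terminal location or has no enabled transition. For $\gamma\in(0,1)$, the return is
\begin{equation}\label{eq:return}
\sum_{i\ge1}\Big(r_i\,\gamma^{t_{i-1}}+\rho_i\int_{t_{i-1}}^{b_i}\gamma^t\,dt\Big).
\end{equation}
When all durations equal $1$, this is the real-time semantics of~\cite{roy}. We do not bound the delays or restrict the signs of rewards.

As usual for semi-Markov processes, we assume a known $\beta<1$ with $\E[\gamma^{\tau}\mid s,a]\le\beta$ for all $s,a$. The \emph{effective horizon} is
\[
\Theta=\frac1{1-\beta}+\frac1{\ln(1/\gamma)}.
\]
If all durations are at least $1$, we can take $\beta=\gamma$, and then $\Theta\le2/(1-\gamma)$.

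\subsection{Clock Objectives}

Let $D\subset\R$ be finite. For $w,w'\in\R^k$, write $w\equiv_D w'$ if $w_i-w_j-c$ and $w'_i-w'_j-c$ have the same sign (negative, zero or positive) for all $i,j$ and all $c\in D$. The equivalence classes are the \emph{$D$-regions}. They are the faces of an arrangement of at most $k^2|D|$ hyperplanes, so there are at most $(2k^2|D|+1)^k$ of them.

A \emph{clock objective} with horizon $H$ and finite set of constants $C$ is a function $G$ from histories of length $H$ to $[0,1]$ such that $G(\sigma,w)=G(\sigma,w')$ whenever $w\equiv_C w'$. We may assume that $0\in C=-C$. Examples include acceptance of the first $H$ events by an alternating timed automaton without silent transitions, and their satisfaction of a metric temporal logic formula in the pointwise semantics. Discounted TRMs reduce to clock objectives.

\begin{lemma}\label{lem:reduce}
Consider a TRM with $M$ distinct guard constants. Let $\varepsilon\in(0,1)$ and $H=\lceil\Theta\ln(8\Theta/\varepsilon)\rceil$. There is a clock objective $G$, independent of $P$, with horizon $H$ and $O(M+H^2/\varepsilon)$ constants, such that every $\varepsilon/(12H)$-optimal policy for $G$ is $\varepsilon$-optimal for the TRM.
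\end{lemma}

\begin{proof}
Every policy has $\E[\gamma^{t_i}]\le\beta^i$. So dropping the terms with $i>H$ from~\eqref{eq:return} changes its expectation by at most $\beta^H\Theta\le\varepsilon/8$. What remains is
\[
\sum_{i\le H}\Big(r_i\gamma^{t_{i-1}}+\rho_i\,\frac{\gamma^{t_{i-1}}-\gamma^{b_i}}{\ln(1/\gamma)}\Big),
\]
which has absolute value at most $H+\Theta\le2H$. Round each power of $\gamma$ down to a multiple of $1/q$, where $q=\lceil24H^2/\varepsilon\rceil$, and call the result $G'$. The rounding changes the sum by at most $3H^2/q\le\varepsilon/8$.

At a transition, every clock value and every difference of clocks is a difference of two stamps. By induction, the run of the machine is determined by the skeleton and the comparisons of such differences with the guard constants. Each rounded power $\gamma^t$ is determined by comparing $t-t_0$ with the numbers $\log_\gamma(i/q)$ for $1\le i\le q$. Hence $G=(G'+3H)/(6H)$ is a clock objective. An $\varepsilon/(12H)$-optimal policy for $G$ loses at most $\varepsilon/2$ for $G'$, and at most $\varepsilon/2+2\cdot\varepsilon/4$ for the TRM.
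\end{proof}

\begin{problem}\label{prob}
Given a TRM or a clock objective, and access to an environment with unknown $P$, output a policy that is $\varepsilon$-optimal with probability at least $1-\delta$.
\end{problem}

We consider two kinds of access. A \emph{simulator} returns an independent outcome for any requested pair $(s,a)$. An \emph{episode} runs the environment for $H$ steps from $s_0$.

\section{The Clock-Guard Setting}\label{sec:upper}

Fix a clock objective $G$ with horizon $H$ and constants $C$, and let $k=2H+1$. It is convenient to allow arbitrary real vectors as stamps. We extend $G$ to nondecreasing vectors by translation invariance and set it to $0$ on all other vectors. As $0\in C$, the extension is still constant on $C$-regions for each skeleton.

\subsection{Q-learning with Counterfactual Imagining}

For each stage $j\le H$ and each pair $(s,a)$, the learner collects a list $\Omega_j(s,a)$ of $n_j(s,a)\le n$ outcomes. An empty list is given one arbitrary entry. Starting from $\hV_H=G$, it defines for $j=H,\dots,1$
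\begin{equation}\label{eq:q}
\begin{aligned}
\hQ_j(\zeta,a,b)&=\frac1{|\Omega_j(s,a)|}\sum_{(s',\tau)\in\Omega_j(s,a)}\hV_j\big(\zeta\cdot(a,b,b+\tau,s')\big),\\
\hV_{j-1}(\zeta)&=\max_{a\in A,\ b\in\R}\hQ_j(\zeta,a,b),
\end{aligned}
\end{equation}
where $\zeta$ has length $j-1$ and ends in $s$. This is phased Q-learning~\cite{ks} in which each observed outcome is replayed at every history and every delay. The output is a greedy policy $\hat\pi$.

For each skeleton, the functions in~\eqref{eq:q} are constant on the regions of some finite set. Indeed, averaging preserves this property, and so does eliminating $b$ from difference constraints. Thus the maxima are attained, the recursion is a finite computation, and $\hat\pi$ can be chosen Borel. A start time earlier than the last stamp has value $0$, so $\hat\pi$ can also be chosen admissible.

Eliminating $b$ replaces a set of constants $D$ by $D+D$. The resulting bound on the number of regions is doubly exponential in $H$, which is too weak to exclude overfitting with polynomially many samples.

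\subsection{Approximate Regions}

Let $T$ consist of $0$ and all durations in the lists, and let $E=C+T-T$. Fix an integer $\ell\ge1$ and put $L=4k\ell+1$ and $\Lambda=Ln^H$. Define
\[
K=\{e_1+\dots+e_L: e_i\in E\},\qquad
D=\Big\{c+\frac p\Lambda\,z:\ c,z\in K,\ p\in\Z,\ |p|\le\Lambda^2\Big\}.
\]
The sets $E\subseteq K\subseteq D$ are symmetric and contain $0$. With $\iota=\ln(2nH|S||A||C|/\delta)$, we have
\begin{equation}\label{eq:size}
\ln|D|\le2L\ln|E|+\ln(2\Lambda^2+1)=O(H\ell\iota).
\end{equation}
The next lemma holds for arbitrary lists. It is the main step of the upper bound.

\begin{lemma}\label{lem:regions}
If $w\equiv_D w'$, then $|\hV_h(\sigma,w)-\hV_h(\sigma,w')|\le k^2/\ell$.
\end{lemma}

\begin{proof}
We take an optimal plan from $w$ and move its start times to obtain a plan from $w'$ that earns the same reward on most branches.

\smallskip\noindent\emph{Step 1: reduction to one shift.}
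Let $d^0<\dots<d^q$, with $q<k$, be the distinct coordinates of $w'-w$, and put $w^p_i=w_i+\min(w'_i-w_i,d^p)$. Then $w^0$ is a translate of $w$, so it has the same value, and $w^q=w'$. Each difference $w^p_i-w^p_j$ lies between $w_i-w_j$ and $w'_i-w'_j$, so all the $w^p$ lie in one $D$-region. Consecutive vectors differ by a common positive amount on a set of coordinates.

By symmetry between $w$ and $w'$, it suffices to prove the following. If $w'=w+\xi\mathbf 1_I$ with $\xi>0$ and $w\equiv_D w'$, then
\[
\hV_h(\sigma,w')\ge\hV_h(\sigma,w)-k/\ell.
\]
In this situation,
\begin{equation}\label{eq:avoid}
[\,w_i-w_j,\ w_i-w_j+\xi\,]\cap D=\emptyset\qquad\text{for all } i\in I,\ j\notin I.
\end{equation}

\smallskip\noindent\emph{Step 2: the graph of nearly tight comparisons.}
Unfold the greedy choices in~\eqref{eq:q} from $(\sigma,w)$ into a tree. Each decision node $v$ has an action, a start time $y_v$, and one successor for each entry of the corresponding list. A random branch follows uniformly chosen entries, and $\hV_h(\sigma,w)$ is the expectation of $G$ on it. If we keep the actions and use any other start times from $w'$, the expectation of $G$ is at most $\hV_h(\sigma,w')$.

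Call the indices $i$ of $w$ \emph{anchors}, and put $y_i=w_i$. The \emph{vertices} are the anchors and the decision nodes. There are at most $k+Hn^H\le\Lambda$ of them. A branch contains at most $k$ vertices, counting all anchors. Each stamp on a branch equals $y_v+\tau$ for a vertex $v$ of the branch and some $\tau\in T$ that does not depend on $y$. Hence $G$ on the branch is determined by the signs of
\begin{equation}\label{eq:comparison}
y_u-y_v-e,\qquad u,v\text{ on the branch},\ e\in E.
\end{equation}

Let $\Gamma$ be the graph that joins distinct vertices $u,v$ if $|y_u-y_v-e|\le\xi$ for some $e\in E$. Its $r$th \emph{layer} is the set of vertices at distance exactly $r$ from $I$. Each branch meets at most $k$ layers. So for some $r\in\{1,\dots,\ell\}$, a random branch meets layer $r$ with probability at most $k/\ell$. Let $B$ be the set of vertices at distance less than $r$ from $I$.

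We will construct displacements $\varphi_v\in[0,\xi]$ such that
\begin{enumerate}
\item[(a)] $\varphi=\xi$ on $I$, and $\varphi=0$ on the other anchors and outside $B$;
\item[(b)] replacing $y$ by $y+\varphi$ preserves the sign of $y_u-y_v-e$ whenever $u,v$ lie in one component of $\Gamma[B]$, $e\in E$, and $|y_u-y_v-e|\le\xi$.
\end{enumerate}
This is enough. By (a), $y+\varphi$ is a plan from $w'$. Consider a branch that avoids layer $r$ and an expression~\eqref{eq:comparison} on it. If its absolute value exceeds $\xi$, its sign cannot change. Otherwise $u$ and $v$ are equal or adjacent. As neither is in layer $r$, they are both outside $B$ or in the same component of $\Gamma[B]$, and again the sign is preserved. So $G$ changes with probability at most $k/\ell$.

\smallskip\noindent\emph{Step 3: local coordinates on a component.}
Fix a component $Z$ of $\Gamma[B]$. Within $Z$, each vertex is at distance at most $\ell-1$ from some anchor. A shortest path has at most $2\ell-1$ vertices that close to any one anchor. Hence $Z$ has diameter less than $2k\ell$.

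Fix $v_0\in Z$. Adding up the constants $e$ along a shortest path from $v_0$ to $v$ gives
\[
y_v=y_{v_0}+g_v+o_v,
\]
where $g_v$ is a sum of $2k\ell$ elements of $E$, and the \emph{offset} $o_v$ satisfies $|o_v|\le2k\ell\xi$. For $u,v\in Z$ and $e\in E$,
\[
y_u-y_v-e=o_u-o_v-z,\qquad\text{where } z=e-g_u+g_v\in K.
\]
If the left side has absolute value at most $\xi$, then $|z|\le L\xi$. Let $\kappa\ge0$ be the largest element of $K$ that is at most $L\xi$. To obtain (b), it suffices to preserve the comparisons of each $o_u-o_v$ with all numbers in $[-\kappa,\kappa]$.

Now let $i\in I$ and $j\notin I$ be anchors in $Z$. Since $g_i-g_j\in K$ and $\kappa\in K$, condition~\eqref{eq:avoid} shows that $[o_i-o_j,\,o_i-o_j+\xi]$ contains none of the points $p\kappa/\Lambda$ with $|p|\le\Lambda^2$. These points run from $-\Lambda\kappa$ to $\Lambda\kappa$ with spacing $\kappa/\Lambda\le\xi$. A closed interval of length $\xi$ cannot fit strictly between two consecutive ones. Therefore
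\begin{equation}\label{eq:far}
[\,o_i-o_j,\ o_i-o_j+\xi\,]\cap[-\Lambda\kappa,\Lambda\kappa]=\emptyset.
\end{equation}
This also holds when $\kappa=0$.

\smallskip\noindent\emph{Step 4: stretching the long gaps.}
Sort the distinct offsets of $Z$. There are fewer than $\Lambda$ gaps between consecutive offsets. A gap of length $g$ has \emph{excess} $\max(g-\kappa,0)$, and it is \emph{long} if its excess is positive.

We define $\varphi$ on $Z$ as a function of the offset. Condition (a) prescribes it at the offsets of anchors, and~\eqref{eq:far} shows that these prescriptions do not conflict. Let $\varphi$ be constant beyond the extreme anchor offsets, and between consecutive anchor offsets with equal prescriptions.

Consider consecutive anchor offsets with different prescriptions. Their distance must change by $\xi'\in\{\xi,-\xi\}$. By~\eqref{eq:far}, their order is preserved, and their distance exceeds $\Lambda\kappa$ both before and after the change. The total excess $X$ of the gaps between them is at least their distance minus $\Lambda\kappa$. So $X>0$ and $X+\xi'>0$. Multiply each of these excesses by $(X+\xi')/X$. The resulting $\varphi$ is monotone between the two anchor offsets, so it stays in $[0,\xi]$.

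Long gaps remain long, and all other gaps keep their length. Thus each difference $o_u-o_v$ is either unchanged, or keeps its sign and has absolute value greater than $\kappa$ both before and after. This proves (b).
\end{proof}

We will apply the lemma to all replayed outcomes at once. Put $D'=D+T-T$. If $(w,b)\equiv_{D'}(w',b')$, then $(w,b,b+\tau)\equiv_D(w',b',b'+\tau)$ for every $\tau\in T$. Hence, for all $a$, $s'$ and $\tau\in T$,
\begin{equation}\label{eq:replay}
\big|\hV_j\big((\sigma,w)\cdot(a,b,b+\tau,s')\big)-\hV_j\big((\sigma,w')\cdot(a,b',b'+\tau,s')\big)\big|\le k^2/\ell.
\end{equation}

\subsection{Sample Complexity}

We now show that the imagined updates are accurate at all histories and delays simultaneously. For a large absolute constant $c_0$, let
\[
\eta_j(s,a)=\min\Big\{1,\ c_0H^2\sqrt{\iota/n_j(s,a)}\Big\}.
\]

\begin{lemma}\label{lem:uniform}
Suppose that the sizes $n_j(s,a)$ are fixed and that all entries are independent samples from the respective laws $P(\cdot\mid s,a)$. With probability at least $1-\delta$, for all $j,s,a,b$ and all $\zeta$ of length $j-1$ ending in $s$,
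\begin{equation}\label{eq:uniform}
\Big|\hQ_j(\zeta,a,b)-\E_{(s',\tau)\sim P(\cdot\mid s,a)}\hV_j\big(\zeta\cdot(a,b,b+\tau,s')\big)\Big|\le\eta_j(s,a).
\end{equation}
On this event,
\begin{equation}\label{eq:loss}
\sup_\pi\E_\pi[G]-\E_{\hat\pi}[G]\le2\sup_\pi\E_\pi\sum_{j=1}^H\eta_j(s_{j-1},a_j).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j,s,a$ with $n_j(s,a)\ge1$, and condition on all lists other than $\Omega_j(s,a)$. This fixes $\hV_j$, which depends only on later stages. Let $\mathcal F$ be the family of functions $(s',\tau)\mapsto\hV_j(\zeta\cdot(a,b,b+\tau,s'))$, indexed by $\zeta=(\sigma,w)$ and $b$.

For any realization of the list, pick one index for each skeleton $\sigma$ and each $D'$-region of $(w,b)$. By~\eqref{eq:replay}, this gives a cover of $\mathcal F$ on the list, of radius $k^2/\ell$ and size at most $(|S||A|)^H(2k^2|D'|+1)^k$. By~\eqref{eq:size}, the logarithm of this size is $O(H^2\ell\iota)$. Taking $\ell=\lceil k^2/\nu\rceil$ yields
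\[
\ln\mathcal N(\nu)=O(H^4\iota/\nu).
\]
Since $\int_0^1\nu^{-1/2}d\nu=2$, Fact~\ref{fact:dudley} and a union bound over $j,s,a$ give~\eqref{eq:uniform}.

Let $\zeta_j$ be the history after $j$ steps of a policy $\pi$ in the true environment. Then
\[
\E_\pi[G]-\hV_0(\zeta_0)=\sum_{j=1}^H\E_\pi\big[\hV_j(\zeta_j)-\hQ_j(\zeta_{j-1},a_j,b_j)\big]+\sum_{j=1}^H\E_\pi\big[\hQ_j(\zeta_{j-1},a_j,b_j)-\hV_{j-1}(\zeta_{j-1})\big].
\]
By~\eqref{eq:uniform}, the first sum has absolute value at most $\E_\pi\sum_j\eta_j(s_{j-1},a_j)$. The second sum is nonpositive, and it is zero for $\hat\pi$. This gives~\eqref{eq:loss}.
\end{proof}

\begin{theorem}\label{thm:finite}
For every clock objective with horizon $H$ and every environment, Q-learning with CI solves Problem~\ref{prob} using
\[
\tO\Big(\frac{|S||A|H^7}{\varepsilon^2}\Big)\ \text{simulator calls},\qquad\text{or}\qquad
\tO\Big(\frac{|S|^2|A|H^8}{\varepsilon^2}+\frac{|S|^4|A|H^6}{\varepsilon}\Big)\ \text{episodes}.
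\]
\end{theorem}

\begin{proof}
With a simulator, give all $H|S||A|$ lists the size $n$. The loss in~\eqref{eq:loss} is at most $2c_0H^3\sqrt{\iota/n}$, so some $n=\tO(H^6/\varepsilon^2)$ suffices.

For episodes, apply Fact~\ref{fact:explore} with $p_*=\varepsilon/(4H|S|)$ to the finite MDP obtained by ignoring durations. For each $j$, run the resulting mixture for $n$ fresh episodes with zero delays, and keep only the $j$th transition of each. Conditionally on the state--action pairs of the kept transitions, their outcomes are independent and have the correct laws. So Lemma~\ref{lem:uniform} applies.

If $np_*\ge16|S||A|H\iota$, a Chernoff bound shows that, with probability at least $1-\delta$,
\[
n_j(s,a)\ge\frac{n\,p_j(s)}{4|S||A|H}\qquad\text{whenever }p_j(s)\ge p_*.
\]
Timing does not affect the law of the next state, so every timed policy is in $s$ before step $j$ with some probability $q(s)\le p_j(s)$. Since $q(s)/\sqrt{p_j(s)}\le\sqrt{q(s)}$ and $\sum_s\sqrt{q(s)}\le\sqrt{|S|}$,
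\[
\E_\pi[\eta_j(s_{j-1},a_j)]\le|S|p_*+c_0H^2\sqrt{4|S|^2|A|H\iota/n}.
\]
For some $n=\tO(|S|^2|A|H^7/\varepsilon^2)$, the Chernoff condition holds and the right side is at most $\varepsilon/(2H)$. Now apply~\eqref{eq:loss}, and replace $\delta$ by $\delta/3$.
\end{proof}

Combining Theorem~\ref{thm:finite} with Lemma~\ref{lem:reduce} gives the result for TRMs.

\begin{theorem}\label{thm:trm}
For every TRM, every $\gamma\in(0,1)$ and every environment with effective horizon $\Theta$, Problem~\ref{prob} can be solved with $\tO(|S||A|\Theta^9/\varepsilon^2)$ simulator calls, or with $\tO(|S|^2|A|\Theta^{10}/\varepsilon^2+|S|^4|A|\Theta^7/\varepsilon)$ episodes. The machine enters these bounds only through the logarithm of its number of distinct constants.
\end{theorem}

The exponent of $\varepsilon$ is optimal, since order $\varepsilon^{-2}$ samples are needed to choose the better of two coins. We record two further consequences. The first is a finite abstraction of the true optimal value $V^*(\zeta)$, the supremum of the expectation of $G$ from history $\zeta$.

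\begin{corollary}\label{cor:regions}
For every environment, clock objective and $\varepsilon\in(0,1)$, there is a set $D$ with $\ln|D|=\tO(H^3/\varepsilon)$ such that $|V^*(\sigma,w)-V^*(\sigma,w')|\le\varepsilon$ for all histories with $w\equiv_D w'$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:uniform} with $\delta=1/2$, there are lists of size $\tO(H^6/\varepsilon^2)$ for which~\eqref{eq:uniform} holds with all $\eta_j\le\varepsilon/(4H)$. The telescoping sum in that proof, started at an arbitrary history, gives $|V^*-\hV_h|\le\varepsilon/4$. Apply Lemma~\ref{lem:regions} with $\ell=\lceil2k^2/\varepsilon\rceil$.
\end{proof}

The second consequence is that the Q-function need not be stored.

\begin{corollary}\label{cor:space}
Suppose that the lists, the constants and the current history are rational, and that $G$ is computable in polynomial space. At an additional loss of $\varepsilon$ in~\eqref{eq:loss}, each decision can be computed in space polynomial in $H$, $1/\varepsilon$ and the size of these inputs.
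\end{corollary}

\begin{proof}
Take $\ell=\lceil H^2k^2/\varepsilon\rceil$. At stamps $w$, let $Y=\{w_i+c:c\in D',\ i\text{ an index of }w\}$. In~\eqref{eq:q}, allow only the admissible start times in $\frac12(Y+Y)\cup(Y+1)$. These represent every $D'$-region of $(w,b)$ with $b$ admissible. By~\eqref{eq:replay}, the restriction costs at most $k^2/\ell$ per stage. Each decision is thus within $Hk^2/\ell$ of greedy, which adds at most $\varepsilon$ to the loss.

An element of $D'$ is specified by $O(L)$ input numbers and an integer of $O(\log\Lambda)$ bits. All stamps that arise have denominators dividing $(2\Lambda)^H$ times the product of the input denominators. So a depth-first evaluation of the recursion uses polynomial space.
\end{proof}

\section{The Linear-Guard Setting}\label{sec:lower}

Let $f=\alpha_1x_1+\dots+\alpha_dx_d$ be a linear form with integer coefficients, and put $\alpha_0=-(\alpha_1+\dots+\alpha_d)$. An \emph{$f$-TRM} is a TRM that may also use constraints $f\bowtie c$ on any tuple of its clocks. We call $f$ a \emph{difference form} if at most two of $\alpha_0,\dots,\alpha_d$ are nonzero. Equivalently, $f$ is a multiple of some $x_i$ or $x_i-x_j$. In that case an $f$-TRM is an ordinary TRM, and Theorem~\ref{thm:trm} applies.

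In this section, a \emph{machine} is either an $f$-TRM for a fixed $f$ that is not a difference form, or a TRM with one \emph{stopwatch}. A stopwatch is a clock whose rate is $0$ or $1$ according to the location.

\subsection{Arithmetic with Delays}

Our environments have states $\{0,1\}$ and actions $\mathsf{tick}$ and $\mathsf{ask}$. The next state is always an independent fair coin, and $\mathsf{tick}$ lasts exactly $1$. The label reveals the action and the next state. The machine prescribes the action at every step. It pays $1$ on acceptance and nothing otherwise, and it rejects after a wrong action or a failed check.

Fix a large integer $W$, depending only on $f$. We say that the agent \emph{writes} the number $z_j=t_j-jW$ at step $j$, so $z_0=0$. Using $\mathsf{tick}$, it can write any sequence of numbers of absolute value at most $(W-1)/2$. The machine has a clock $x_i$ for each step $i\ge0$, which is reset only at that step. At a later step $j$,
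\[
x_i=(j-i)W+z_j-z_i.
\]
Ordinary guards can therefore compare the new number with an earlier one plus a small integer. In particular, they can force the agent to copy an earlier number.

\begin{lemma}\label{lem:add}
In $O(1)$ steps, a machine can check that three written numbers satisfy $u+v=w$. A false equation is always rejected. For a true equation with $u,v,w\in[-2,2]$, the agent can pass.
\end{lemma}

\begin{proof}
With a stopwatch, the agent must write $0,u,0,v,w,0$ in six consecutive steps. The stopwatch starts at $0$ and runs between the first and second, the third and fourth, and the fifth and sixth of these steps. It then shows $3W+u+v-w$, which the machine compares with $3W$.

With the form $f$, the guard $f(x_{j-1},\dots,x_{j-d})=W\sum_i i\alpha_i$ at step $j$ says that $\sum_{i=0}^d\alpha_iz_{j-i}=0$. Pick three nonzero coefficients $\alpha,\alpha',\alpha''$. By demanding copies in their positions and zeros elsewhere, the machine can check $\alpha z+\alpha'z'+\alpha''z''=0$ for any written $z,z',z''$. Now the agent writes $u'$ and $v'$, and the machine checks
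\[
\alpha u'+\alpha''u=0,\qquad\alpha'v'+\alpha''v=0,\qquad\alpha u'+\alpha'v'+\alpha''w=0.
\]
These equations have a solution exactly when $u+v=w$. For $u,v\in[-2,2]$, the solution is bounded in terms of $f$, so it can be written if $W$ is large.
\end{proof}

We say that the machine \emph{computes} a sum if it makes the agent write the sum and then checks it. By doubling and adding, it computes the product of a written number with an integer at most $R$ in $O(\log R)$ steps.

\subsection{A Short Test for Very Large Integers}

Let $m$ be large, let $R$ be the least power of two with $R\ge40m$, and let $q_j=2^{2^j}$. Let $\Z_R$ be the ring of rationals whose denominators have no prime factor above $R$.

Given written numbers $u>0$ and $y$, the following test examines $y/u$. It maintains a triple $(y,g_0,g_2)$, initially $(y,0,0)$. For $j=m,\dots,1$, it performs this round.
\begin{enumerate}
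\item The agent writes $y_0,y_1,y_2,g_1$, and the machine checks that $y=y_0+2Ry_2$.
\item The machine reads a uniform $r\in\{0,\dots,R-1\}$ from the next $\log_2R$ coins.
\item The machine computes the new triple
\[
\big(y_0+ry_1,\ \ y_1+rg_0+r^2g_1,\ \ y_2+rg_1+r^2g_2\big).
\]
\end{enumerate}
At the end, it checks that $g_2=2g_0$. It also computes $0,u,2u,\dots,8Ru$ and checks that $y$ is one of them. The whole test takes $O(m\log m)$ steps.

\begin{lemma}\label{lem:test}
If $y/u$ is an integer in $[0,q_m]$ and $u$ is sufficiently small in terms of $m$, the agent can pass with certainty. If $y/u\notin\Z_R$, every policy passes with probability at most $1/20$.
\end{lemma}

\begin{proof}
For the first claim, the agent maintains the following invariant: when $j$ rounds remain, $y/u$ is an integer in $[0,4Rq_j]$ and $g_2=q_jg_0$. Let $q=q_{j-1}$, so that $q_j=q^2$. Division with remainder gives $y/u=n_0+2Rq\,n_1$ with $0\le n_0<2Rq$ and $0\le n_1\le2q$. The agent writes
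\[
y_0=n_0u,\qquad y_1=n_1u,\qquad y_2=qy_1,\qquad g_1=qg_0.
\]
Then $n_0+rn_1\le4Rq$, and the third entry of the new triple is $q$ times the second. So the invariant persists, and at $j=0$ it implies the final checks. All computed numbers are multiples of $u$ with factors bounded in terms of $m$. They lie in $[-2,2]$ when $u$ is small.

For the second claim, call a triple \emph{valid}, when $j$ rounds remain, if $y/u\in\Z_R$ and $g_2=q_jg_0$. The initial triple is invalid, and only a valid triple passes the final checks. Consider a round that starts from an invalid triple and passes its checks, with $q=q_{j-1}$. The new triple can be valid only if
\[
(y_2-qy_1)+r(g_1-qg_0)+r^2(g_2-qg_1)=0.
\]
If some coefficient is nonzero, this holds for at most two values of $r$.

Otherwise $g_2=q_jg_0$, so $y/u\notin\Z_R$, and also $y=y_0+2Rqy_1$. Suppose that $(y_0+ry_1)/u\in\Z_R$ for two distinct values of $r$. Their difference is a unit of $\Z_R$, so $y_1/u$, $y_0/u$ and $y/u$ all lie in $\Z_R$, a contradiction.

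Each round therefore makes an invalid triple valid with probability at most $2/R$. The total is at most $2m/R\le1/20$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Consider $f$-TRMs for any fixed $f$ that is not a difference form, or TRMs with one stopwatch. For all large $m$, there are such a machine of size polynomial in $m$ and a discount factor with $\Theta=O(m\log m)$ for which the following holds. Every learner that solves Problem~\ref{prob} with $\varepsilon=1/20$ and $\delta=1/10$, on all environments with two states, two actions and durations in $[1,2]$, needs $\Omega(2^m/m)$ samples in the worst case.
\end{theorem}

\begin{proof}
Let $\mathcal P$ be the set of primes $p$ with $R<p<2^{m-1}$. By the classical estimates of Chebyshev and Erd\H{o}s, $|\mathcal P|=\Omega(2^m/m)$ and $\prod_{p\in\mathcal P}p\le4^{2^{m-1}}=q_m$. Each table $\chi:\mathcal P\to\{0,1\}$ defines an environment. With probability $1/2$, the action $\mathsf{ask}$ lasts exactly $2$. Otherwise it lasts
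\[
1+\frac{2p+\chi(p)}{2^m},\qquad p\text{ uniform in }\mathcal P.
\]

\smallskip\noindent\emph{The machine.} It does not depend on $\chi$, and it has four phases.
\begin{enumerate}
\item The agent writes $u$, $v$ and $0$. The machine checks that $u>0$ and that the third number is $0$.
\item The agent plays $\mathsf{ask}$. Let $e=t_4-t_3$. The machine rejects if $e>2$ and accepts if $e=2$. Otherwise it forces the agent to write $\theta=e-1\in[0,1)$, using the guard $x_4=2W-1$ at step $5$.
\item The agent writes $y$. The machine extracts the first $m$ binary digits of $\theta$ by repeatedly doubling, comparing with $1$ and subtracting the digit. The first $m-1$ digits form an integer $p$, and the last digit is called $b$. The machine computes $py$ by Horner's rule as the digits appear, and it checks that $v=py+bu$.
\item The machine runs the test of Lemma~\ref{lem:test} on $u$ and $y$, and it accepts if the test is passed.
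\end{enumerate}
This takes at most $J=O(m\log m)$ steps. We make the schedule fixed by adding $0$ whenever an addition would be skipped. A location then needs to store only the step number, the current $r$ and $O(1)$ further bits. So the machine is deterministic and has polynomial size, with integer constants of polynomial magnitude. Put $\gamma=1-1/(20(J+1)W)$. Then $\Theta=O(m\log m)$ and $\gamma^{(J+1)W}\ge0.95$.

\smallskip\noindent\emph{The optimal value is at least $0.95$.}
By the Chinese remainder theorem, some integer $N\in[0,q_m)$ has remainder $\chi(p)$ modulo each $p\in\mathcal P$. An agent that knows $\chi$ writes a small $u$ and $v=Nu$, and plays $\mathsf{ask}$ without delay. If the machine does not accept at once, the agent reads $p$ from the duration and writes $y=u(N-\chi(p))/p$. By Lemma~\ref{lem:test}, it is accepted with certainty, before time $(J+1)W$.

\smallskip\noindent\emph{Few samples give at most $0.8$.}
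Choose $\chi$ uniformly, and let the learner draw at most $|\mathcal P|/20$ samples. Condition on everything it has seen and on its output policy. The table is still uniform on the primes that it has not seen. Now run the policy. Its behavior before the first $\mathsf{ask}$ is independent of the unseen entries. So we may also condition on $u>0$, on $v$, and on the delay before $\mathsf{ask}$.

If this delay is positive, then $e>2$ with probability at least $1/2$, and the expected return is at most $1/2$.

Suppose that the delay is zero. To pass phase 3, the agent must write $y$ with $y/u=(v/u-\chi(p))/p$. The two candidates $(v/u)/p$ and $(v/u-1)/p$ differ by $1/p\notin\Z_R$, so at most one of them lies in $\Z_R$. Given that the machine does not accept in phase 2, acceptance thus requires one of three events:
\begin{itemize}
\item $p$ was seen in training, which has probability at most $1/20$;
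\item $p$ is new and $(v/u-\chi(p))/p\in\Z_R$, which has probability at most $1/2$;
\item the test is passed although $y/u\notin\Z_R$, which has probability at most $1/20$.
\end{itemize}
The return, averaged over $\chi$ and all other randomness, is therefore at most
\[
\tfrac12+\tfrac12\big(\tfrac1{20}+\tfrac12+\tfrac1{20}\big)=0.8.
\]
Returns are nonnegative, so a learner that succeeds on every $\chi$ would have average return at least $0.9\cdot(0.95-0.05)=0.81$. This is a contradiction.
\end{proof}

Theorems~\ref{thm:trm} and~\ref{thm:lower} together give the classification.

\begin{corollary}
Extend TRMs by any set of integer linear forms as guards. The resulting class can be learned from a number of samples polynomial in $|S|$, $|A|$, $\Theta$, $1/\varepsilon$, $\log(1/\delta)$ and the size of the machine if and only if every form in the set is a difference form.
\end{corollary}

\section{Technical Discussion of Related Work}\label{sec:discussion}

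\subsection{Comparison with Region and Corner-Point Abstractions}
\begin{itemize}
\item Regions~\cite{ad} and corner points~\cite{bbl,roy} depend only on the machine. Example~\ref{ex:taxi} shows that, with unknown durations, an adequate abstraction must depend on the environment. Corollary~\ref{cor:regions} provides one of singly exponential size, and it can be built from samples.
\item Discarding a light breadth-first layer in Step~2 is a standard device, used for instance by Baker~\cite{baker}. It does not suffice here, because anchors that must move can be close in $\Gamma$ to anchors that must stay. Steps~3 and~4 handle that case.
\end{itemize}

\subsection{Comparison with Counterfactual Learning}
\begin{itemize}
\item The update~\eqref{eq:q} combines ideas from~\cite{ks,icarte,roy}. The new part is its analysis for continuous delays and arbitrary durations.
\item When outcomes range over a small finite set, as in~\cite{roy,wan}, their law can be estimated in total variation, and one estimate serves every bounded objective. Theorem~\ref{thm:lower} shows that no such objective-independent argument exists for general durations.
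\end{itemize}

\subsection{Comparison with Interactive Proofs}
\begin{itemize}
\item Expressing multiplication by $2^{2^j}$ through addition and a short recursion goes back to Fischer and Rabin~\cite{fr}, who use universal quantifiers. An environment offers only coins. We therefore merge claims by random combination, in the spirit of~\cite{lfkn}.
\item Splitting a large integer and folding its halves resembles the polynomial commitments of~\cite{dark}. Here a real delay takes the place of the cryptographic commitment, so soundness is unconditional.
\end{itemize}

\section{Conclusion}

Timed reward machines can be learned from polynomially many samples under arbitrary unknown action durations, and counterfactual imagining achieves this with no statistical cost for additional clocks. Among linear guards, those of timed automata are the only ones with this property.

Several questions remain. We have not optimized the exponent of the horizon. Our computational guarantee is polynomial space, and it does not cover the truncated form of CI used in the experiments of~\cite{roy}. The lower bound uses exact timing, so stopwatch objectives may be easier when all durations have bounded densities. Finally, we treat one action at a time, and environments with several concurrent random timers remain open.

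\end{document}
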